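# ONE LEARNED INSTRUMENT IS ENOUGH: A DIMENSION-FREE COMPLETE CLASS THEOREM FOR WEAK-IDENTIFICATION ROBUST TESTS

Claude

*Autonomous unpublished manuscript*

Robust tests for models with many instruments are designed for different first stages and are usually regarded as incomparable. This paper shows that, against local alternatives, one scalar Anderson–Rubin test dominates any given list of them. Its instrument is constructed by calling the listed tests as black boxes, and it has exact size. With $1+\varepsilon$ times the sample, its power is at least that of the $k$th test minus $C\{(|\Delta|+\Delta^2\log k)/\varepsilon\}^{1/2}$, where $\Delta$ is the standardized distance from the null. The bound holds in the Gaussian IV model at every first stage, for any number of instruments and any known covariance matrix. The competing tests need not be similar. The required order of $\varepsilon$, namely $|\Delta|+\Delta^2\log k$, cannot be improved. For fixed $\varepsilon$ the construction takes polynomial time. Under homoskedasticity, an instrument obtained by isotonic regression dominates, in the same sense, every test that ignores the labels of the instruments.

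KEYWORDS: weak identification, many instruments, complete class, power envelope, score learning, Anderson–Rubin.

JEL CLASSIFICATION: C12, C26, C36, C44.

## 1. INTRODUCTION

A researcher with many instruments can choose among many tests that keep their size under weak identification. They include the Anderson–Rubin (AR), score and conditional likelihood ratio (CLR) tests, as well as sup-score and jackknife tests (Anderson and Rubin, 1949; Kleibergen, 2002; Moreira, 2003; Belloni, Chen, Chernozhukov, and Hansen, 2012; Mikusheva and Sun, 2022). Their ranking depends on the unknown first stage. Optimality theory has therefore restricted attention to invariant tests or to a chosen average over alternatives.

Çetin (2026) studies a simpler procedure: learn one linear combination of the instruments and run an AR test with one degree of freedom. That paper finds the minimax rate at which such tests lose power when the first stage is sparse. Its Remark 2.5 confines the result to scalar procedures. This leaves open whether the frontier limits inference itself or only one method. Can a general test draw power from a first stage that cannot be condensed into a single learned instrument?

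Against local alternatives, it cannot. Let $\psi_1,\psi_2,\dots$ be any level-$\alpha$ tests in the Gaussian IV model at sample size $n$. Theorem 4.1 constructs one learned scalar AR test at sample size $(1+\varepsilon)n$ such that

$$
\text{power of the scalar test}\ \ge\ \text{power of }\psi_k-C\sqrt{\frac{|\Delta|+\Delta^2\log k}{\varepsilon}}. \tag{1.1}
$$

The inequality holds simultaneously for all $k$, all $|\Delta|\le1/2$ and all first stages. It has a one-sided version and a two-sided version, in which the power of $\psi_k$ is averaged over $\pm\Delta$. The constant depends only on $\alpha$. No sparsity, smoothness, invariance or growth condition is imposed, and the optimal instrument need not be consistently estimable. Theorem 4.2 shows that $|\Delta|+\Delta^2\log k$ is the exact order of the extra data required.

Three conclusions follow. First, learned scalar AR tests form an asymptotically complete class, so limits on learning an instrument are limits on all tests. Second, there is no first-order local power trade-off among countably many procedures. Third, a test that is powerful and computationally feasible can be converted into a strong instrument that is computationally feasible.

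The proof rests on a feature of the IV model. Near the null, the tested moment carries only a fraction of order $\Delta^2$ of the information about the first stage. A small part of the sample therefore suffices to simulate many draws of that moment under the alternative. A Stein identity converts the test's response to these draws into an ascent direction for the first stage. The ascent must meet a strong instrument unless the test behaves like a test based on a weak one. A resampling step then turns an occasional success into a reliable one, which also handles nonsimilar tests and long lists.

The paper draws on three literatures. The first concerns optimal robust tests. Envelopes under rotation invariance are derived by Andrews, Moreira, and Stock (2006), Andrews and Stock (2007) and Yap (2024). Weighted average power is studied by Moreira and Moreira (2019) and Andrews and Mikusheva (2022), and efficiency losses under general covariances by Moreira, Ridder, and Sharifvaghefi (2026). Lim, Wang, and Zhang (2024) optimize over combinations of jackknife statistics. Inequality (1.1) instead holds pointwise and for arbitrary tests.

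The second concerns power enhancement (Fan, Liao, and Yao, 2015; Kock and Preinerstorfer, 2024). Those combinations retain the consistency of their components, but not in general the power of each component.

The third supplies the tools. The conversion of a distinguisher into a predictor goes back to Yao (1982), and the ascent argument is in the spirit of Trevisan, Tulsiani, and Vadhan (2009). It uses the solution of Stein's equation due to Barbour (1990) and Götze (1991), and the gradient analysis of Zinkevich (2003). The resampling step is a form of reverse hypercontractivity (Borell, 1982). Nagda and Wein (2026) similarly use a slightly stronger signal to strengthen tests in Gaussian models.

Section 2 sets up the experiment, and Section 3 constructs the instrument. Section 4 states the main theorem, its converse and its consequences. Section 5 treats label-invariant tests, and Section 6 treats partially linear IV (PLIV). All proofs are in Appendix A.

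## 2. A GAUSSIAN EXPERIMENT FOR TESTS AND LEARNED SCORES

### 2.1. *Tests, score rules, and power*

The data are independent vectors

$$
T\sim N(\nu,\Omega),\qquad S\sim N(K_\Delta\nu,I_p),\qquad K_\Delta=\Delta(I_p-\Delta A)^{-1}. \tag{2.1}
$$

Here $S$ is the standardized moment at the null, $T$ is the conditioning statistic, and $\nu\in\mathbb R^p$ is the unknown first stage. The matrices $0\prec\Omega\preceq I_p$ and $A$, with $\|A\|\le1$, are known. The null hypothesis is $\Delta=0$.

Section 6 puts every Gaussian IV model with one endogenous regressor and known positive definite covariance in this form. The *canonical case* $\Omega=I_p$, $A=0$ corresponds to homoskedasticity. For $|\Delta|\le1/2$,

$$
\|K_\Delta\|\le2|\Delta|,\qquad \|K_\Delta-\Delta I_p\|\le2\Delta^2,\qquad \|\partial_\Delta K_\Delta\|=\|(I_p-\Delta A)^{-2}\|\le4. \tag{2.2}
$$

A test is a measurable function $\psi(T,S)\in[0,1]$. Its power and two-sided power are

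$$
\beta_\psi(\Delta,\nu)=\mathbb E_{\Delta,\nu}\psi,\qquad \bar\beta_\psi(\Delta,\nu)=\tfrac12\{\beta_\psi(\Delta,\nu)+\beta_\psi(-\Delta,\nu)\}.
$$

It has level $\alpha\in(0,1)$ if $\beta_\psi(0,\nu)\le\alpha$ for all $\nu$. In the canonical case $\bar\beta_\psi$ is the two-point criterion of Andrews, Moreira, and Stock (2006), and it equals $\beta_\psi$ for the AR, score and CLR tests.

A *signal of precision* $t$ is a $N(\nu,\Omega/t)$ vector independent of $S$. The conditioning statistic of a sample $t$ times as large is such a signal.

DEFINITION 2.1—Learned scalar AR test: *A score rule with surcharge $\varepsilon$ is a randomized measurable map from a signal of precision $1+\varepsilon$ to a unit vector $\hat v$. Its AR test rejects when $|\hat v'S|>z_{\alpha/2}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Its one-sided test against alternatives of sign $\sigma$ rejects when $\sigma\hat v'S>z_\alpha$.*

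Both tests have null rejection probability exactly $\alpha$ at every $\nu$. With $h_\alpha(q)=\Pr\{\chi_1^2(q)>z_{\alpha/2}^2\}$, their powers are

$$
\mathcal P(\Delta,\nu)=\mathbb E\,h_\alpha\{(\hat v'K_\Delta\nu)^2\},\qquad \mathcal P^+(\Delta,\nu)=\mathbb E\,\Phi\{\operatorname{sgn}(\Delta)\hat v'K_\Delta\nu-z_\alpha\}.
$$

A larger sample also improves $S$, but that gain is not used.

Put $H_1(a)=\Phi(a-z_\alpha)$ and $H_2(a)=h_\alpha(a_+^2)$. Both are nondecreasing and 1-Lipschitz. Throughout, $\xi,\xi_1,\xi_2,\dots$ are fresh $N(0,I_p)$ vectors, and $C$ is a constant that depends at most on $\alpha$. The direction of a vector $y$ is $y/\|y\|$, or a fixed unit vector if $y=0$.

### 2.2. *Splitting and simulation*

Two operations are available without knowledge of $\nu$.

The first is data fission (Leiner, Duan, Wasserman, and Ramdas, 2025). If $X$ has precision $a+b$, then

$$
X+\sqrt{\tfrac{b}{a(a+b)}}\,\Omega^{1/2}\xi\qquad\text{and}\qquad X-\sqrt{\tfrac{a}{b(a+b)}}\,\Omega^{1/2}\xi
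$$

are independent signals of precisions $a$ and $b$.

The second is simulation of the moment. If $X$ has precision $t$ and $\|K\|^2\le ct$, then

$$
KX+(cI_p-K\Omega K'/t)^{1/2}\xi\sim N(K\nu,cI_p). \tag{2.3}
$$

By (2.2), one draw of $S$ under the alternative $\Delta$ costs precision at most $4\Delta^2$.

## 3. EXTRACTING AN INSTRUMENT FROM A TEST

Fix $\varepsilon\in(0,1]$ and put $\rho=\varepsilon/4$. The construction generates candidate instruments, selects among them, and makes a final adjustment for $A\ne0$.

### 3.1. *Candidate instruments*

For measurable $f:\mathbb R^p\to[0,1]$ and $m,s\in\mathbb R^p$, define

$$
G_f(m,s)=\frac{\pi}{2}\cdot\frac1{5p}\sum_{l=1}^{5p}\xi_l\,f\{m+(s-m)\cos\omega_l+\xi_l\sin\omega_l\},
$$

where the $\omega_l$ are independent and uniform on $[0,\pi/2]$.

LEMMA 3.1—Stein direction: *Let $F(m)=\mathbb Ef(m+\xi)$. Then $\mathbb E\|G_f(m,s)\|^2\le1$ for all $m$ and $s$. If $s\sim N(\delta,I_p)$, then*

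$$
(\delta-m)'\,\mathbb EG_f(m,s)=F(\delta)-F(m).
$$

A difference in rejection probabilities thus yields a vector of bounded length that is correlated with $\delta-m$, whatever the dimension.

Fix a test $\psi$ and an integer $j$ with $\rho j^2\ge8$. Each of the next two rules starts by splitting a signal of precision $1+\rho$ into a copy $T$ of precision one and a remainder of precision $\rho$.

**Ascent rule.** The parameters are a radius $\lambda>0$ and a nonempty set $\mathcal S\subset\{-1,1\}$. Let $N=\lfloor\rho j^2/4\rfloor$, and split off from the remainder $N$ independent signals of precision $4/j^2$. Set $x_0=0$. For $t=0,\dots,N-1$:

1. Draw $\sigma$ uniformly from $\mathcal S$ and put $K=K_{\sigma/j}$.
2. Use a fresh signal and (2.3) to draw $s_t\sim N(K\nu,I_p)$.
3. Put $g_t=(j/2)K'G_{\psi(T,\cdot)}(Kx_t,s_t)$ and $y_t=x_t+\lambda N^{-1/2}g_t$.
4. Let $x_{t+1}$ be the projection of $y_t$ on $\{\|x\|\le\lambda\}$, and let $V_t$ be the direction of $y_t$.

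LEMMA 3.2—Weak candidates imply low power: *Suppose that $\beta_\psi(0,\nu)\le\alpha$. Suppose also that $\mathbb E(V_t'\nu-\lambda)_+^2\le b^2$ for all $t<N$, where $0\le b\le\lambda$. Then*

$$
\frac1{|\mathcal S|}\sum_{\sigma\in\mathcal S}\beta_\psi(\sigma/j,\nu)\le H_{|\mathcal S|}(\lambda/j)+\frac{2\lambda}{j^2}+\frac{5\lambda}{j\sqrt N}+\frac{2b}{j}.
$$

The vector $\nu$ may lie far outside the ball of radius $\lambda$. Its norm does not enter the bound.

A second rule controls power between the grid points $1/j$.

**Slope rule.** The parameter is a sign $\sigma$. Draw $d$ uniformly from $[1/(j+1),1/j]$, and use the remainder to draw $s\sim N(K_{\sigma d}\nu,I_p/2)$. Output the direction $V$ of $(I_p-\sigma dA')^{-2}D$, where

$$
D=\frac{\sqrt2}{5p}\sum_{l=1}^{5p}\xi_l\,\psi(T,s+\xi_l/\sqrt2).
$$

LEMMA 3.3—Interpolation: *For $1/(j+1)\le d\le1/j$,*

$$
|\beta_\psi(\sigma d,\nu)-\beta_\psi(\sigma/j,\nu)|\le4j^{-2}\{\mathbb E(V'\nu)^2\}^{1/2}.
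$$

### 3.2. *Amplification*

Let $\{V_\ell\}$ be countably many rules that map a signal of precision $1+\rho$ to a unit vector. Give them weights $w_\ell>0$ that sum to one. Take independent signals $X_1$ and $X_2$ of precisions $1+2\rho$ and $\rho$.

For $i=1,2,\dots$, draw a label $\ell_i$ from $w$, add fresh noise to $X_1$ to lower its precision to $1+\rho$, and apply rule $\ell_i$. Call the result $U_i$. Let $\hat U$ be the vector $\pm U_i$ that maximizes

$$
\pm U_i'X_2-2\sqrt{(\log i)/\rho}.
$$

A maximizer exists because the penalty diverges.

LEMMA 3.4—Amplification: *For each $\nu$ there is a number $\Lambda=\Lambda(\nu)\in[0,\|\nu\|]$ such that, for all $\ell$,*

$$
\mathbb E(\Lambda-\hat U'\nu)_+\le\frac C\rho,\qquad \{\mathbb E(|V_\ell'\nu|-\Lambda)_+^2\}^{1/2}\le\frac6\rho+2\sqrt{\frac{\log(1/w_\ell)}\rho}. \tag{3.1}
$$

*If $R\ge2$, $\|\nu\|\le R$ and all $w_\ell\ge R^{-8}$, the same conclusion holds for the search restricted to $i\le R^{C_1/\rho}$, where $C_1$ is a universal constant.*

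The deterministic number $\Lambda$ is, up to small errors, both a ceiling for every candidate rule and a floor for the selected instrument.

### 3.3. *Stabilization*

The AR shift involves $(I_p-\Delta A)^{-1}\nu$ rather than $\nu$. Given a unit vector $u$, let $u_m$ be the direction of $(A')^mu$ for each $m\ge0$ at which this vector is nonzero. Take an independent signal $X_3$ of precision $\rho$. Let $\hat v$ be the vector $\pm u_m$ that maximizes $\pm u_m'X_3-2m/\sqrt\rho$.

LEMMA 3.5—Stabilization: *There is a random variable $Z\ge0$ with $\mathbb EZ\le2/\sqrt\rho$ such that $\hat v'\nu\ge u'\nu-2Z$ and, for all $|\Delta|\le1/8$,*

$$
\hat v'(I_p-\Delta A)^{-1}\nu\ge(1-4|\Delta|)\,\hat v'\nu-Z-\rho^{-1/2}.
$$

## 4. THE POWER FRONTIER OVER ALL TESTS

Let $\psi_1,\psi_2,\dots$ be a finite or infinite list of tests. For each $k$ and each $j$ with $\rho j^2\ge8$, take as candidates the two slope rules and all ascent directions $V_t$, for every $\mathcal S$ and every $\lambda\in\{1,\dots,j^2\}$. There are at most $j^4$ candidates for each pair $(k,j)$, and $j\ge6$. Weights proportional to $k^{-2}j^{-6}$ therefore satisfy

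$$
w_\ell\ge k^{-2}j^{-6}. \tag{4.1}
$$

The *extracted score* splits a signal of precision $1+\varepsilon$ into $X_1,X_2,X_3$, amplifies these candidates, and stabilizes $u=\hat U$. It does not depend on $\Delta$ or $\nu$.

THEOREM 4.1—Completeness of learned scalar AR tests: *For every $p$, $\Omega$, $A$, every $\varepsilon\in(0,1]$ and every list of tests, the extracted score $\hat v$ and the function $\Lambda$ of Lemma 3.4 have the following properties.*

*(i) For every $\nu$, $\ \mathbb E\{\Lambda(\nu)-\hat v'\nu\}_+\le C/\varepsilon$.*

*(ii) Let $k$ and $\nu$ satisfy $\beta_{\psi_k}(0,\nu)\le\alpha$, let $0<|\Delta|\le1/2$, and put*

$$
r_k=r_k(\Delta,\varepsilon)=\frac{|\Delta|}\varepsilon+\sqrt{\frac{\Delta^2\log(k/|\Delta|)}\varepsilon}.
$$

*Then*

$$
\bar\beta_{\psi_k}(\Delta,\nu)-Cr_k\ \le\ h_\alpha\{\Delta^2\Lambda(\nu)^2\}\ \le\ \mathcal P(\Delta,\nu)+Cr_k, \tag{4.2}
$$

$$
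\beta_{\psi_k}(\Delta,\nu)-Cr_k\ \le\ \Phi\{|\Delta|\Lambda(\nu)-z_\alpha\}\ \le\ \mathcal P^+(\Delta,\nu)+Cr_k. \tag{4.3}
$$

*(iii) For $R\ge8/\varepsilon$, a truncated version satisfies (i) and (ii) whenever $\|\nu\|\le R$, $k\le R$ and $|\Delta|\ge1/R$. It evaluates the tests at most $pR^{C/\varepsilon}$ times. Its expected number of other arithmetic operations and random draws is polynomial in $p$ and $R^{1/\varepsilon}$.*

Since $\Delta^2\log(1/|\Delta|)\le|\Delta|$ and powers lie in $[0,1]$, part (ii) implies (1.1). Validity of $\psi_k$ is needed only at the first stage under consideration. The list may therefore include procedures that are valid only under sparsity or strong identification. The scalar test matches them where they are valid and keeps exact size everywhere.

For the converse, define in the canonical case

$$
\Gamma(\Delta,M,\varepsilon)=\sup_p\ \sup_{\psi_1,\dots,\psi_M}\ \inf_{\hat v}\ \max_{k\le M}\ \sup_\nu\{\bar\beta_{\psi_k}(\Delta,\nu)-\mathcal P(\Delta,\nu)\}.
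$$

The tests have level $\alpha$, and the infimum is over all score rules with surcharge $\varepsilon$.

THEOREM 4.2—Exact order of the surcharge: *Let $\alpha\le0.3$, $0\ne\Delta_n\to0$, $M_n\ge1$ and $\varepsilon_n\in(0,1]$. Put $\varepsilon_n^*=|\Delta_n|+\Delta_n^2\log M_n$.*

*(i) If $\varepsilon_n/\varepsilon_n^*\to\infty$, then $\Gamma(\Delta_n,M_n,\varepsilon_n)\to0$.*

*(ii) If $\varepsilon_n/\varepsilon_n^*\to0$, then $\liminf_n\Gamma(\Delta_n,M_n,\varepsilon_n)\ge c_\alpha>0$.*

The following corollaries concern sequences of experiments in which $p$, $\Omega$ and $A$ may vary freely.

COROLLARY 4.3—No local trade-off: *Let $\{\psi_{k,n}\}_{n\ge1}$, $k=1,2,\dots$, be countably many sequences of level-$\alpha$ tests, and let $\varepsilon_n\downarrow0$. There is one sequence of score rules with surcharges $\varepsilon_n$ such that, for every $k$ and every $\kappa_n=o(\varepsilon_n)$,*

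$$
\limsup_n\ \sup_{|\Delta|\le\kappa_n}\ \sup_\nu\{\bar\beta_{\psi_{k,n}}(\Delta,\nu)-\mathcal P_n(\Delta,\nu)\}\le0.
$$

In this sense the scalar test has Pitman efficiency at least one relative to every member of the collection, along every sequence of first stages.

COROLLARY 4.4—Scalar frontiers bind all tests: *For every $\mathcal G\subset\mathbb R^p$ and $0<|\Delta|\le1/2$,*

$$
\sup_{\psi\text{ of level }\alpha}\ \inf_{\nu\in\mathcal G}\bar\beta_\psi(\Delta,\nu)\ \le\ \sup_{\hat v\text{ with surcharge }\varepsilon}\ \inf_{\nu\in\mathcal G}\mathcal P(\Delta,\nu)+Cr_1(\Delta,\varepsilon).
$$

REMARK 4.5—The sparse frontier: The experiment in Section 4 of Çetin (2026) is the canonical case with $\nu=g/\sigma_n$ and $\Delta^2=\rho_{\inf}\sigma_n^2$. In that paper's notation, $\Delta^2=q_n^\star\eta_n/d_n$, where $q_n^\star$ is the oracle noncentrality, $\eta_n$ the difficulty index and $d_n=s_n\log(ep_n/s_n)$. Suppose that $q_n^\star$ stays in a compact subset of $(0,\infty)$, that $\eta_n=O(1)$ and that $d_n\to\infty$. Then $\Delta\to0$. The Fano argument given there also covers randomized rules. Taking $\varepsilon=1$ in Corollary 4.4 extends its regret lower bound, of order $\min\{1,\eta_n\}$, to the two-sided power of every level-$\alpha$ test, up to $o(1)$.

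COROLLARY 4.6—Consistent tests and strong instruments: *Fix $\varepsilon\in(0,1]$ and sets $\mathcal G_n\subset\mathbb R^{p_n}$.*

*(i) Suppose that level-$\alpha$ tests are consistent, uniformly on $\mathcal G_n$, against every fixed $\Delta\in(0,1/8]$. Then some score rules with surcharge $\varepsilon$ satisfy $\hat v'\nu\to\infty$ in probability, uniformly on $\mathcal G_n$. If $p_n$, $\sup_{\mathcal G_n}\|\nu\|$ and the running time of the tests are polynomial in $n$, so is the expected running time of the rules.*

*(ii) Conversely, such rules yield AR tests with surcharge $2\varepsilon$ that are uniformly consistent against every fixed $0<|\Delta|\le1/8$.*

Mikusheva and Sun (2022) characterize when consistent testing is possible if the direction of the first stage is unrestricted. Corollary 4.6 gives a criterion under any restriction, with or without a computational constraint: one strong instrument must be learnable.

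## 5. LABEL-INVARIANT TESTS AND THE ISOTONIC SCORE

For one large class of competitors, the extracted score can be replaced by a simple rule that never calls a test. Consider the canonical case. A test is *label invariant* if $\psi(PT,PS)=\psi(T,S)$ for every permutation matrix $P$. This uncountable class contains the AR, score, CLR and sup-score tests. It also contains tests built on thresholding or empirical Bayes shrinkage, even when they are tuned with knowledge of the unordered entries of $\nu$.

Split the signal into $X_1$ and $X_2$, with precisions $1+\varepsilon/2$ and $\varepsilon/2$. The *isotonic score* is the direction of the isotonic regression of $X_2$ on $X_1$. It takes $O(p\log p)$ operations.

THEOREM 5.1—Uniform optimality among label-invariant tests: *In the canonical case, for every label-invariant level-$\alpha$ test $\psi$, every $\nu\in\mathbb R^p$, $\varepsilon\in(0,1]$ and $0<|\Delta|\le1/2$, the isotonic score satisfies*

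$$
\mathcal P(\Delta,\nu)\ge\bar\beta_\psi(\Delta,\nu)-Cr_p(\Delta,\varepsilon),\qquad \mathcal P^+(\Delta,\nu)\ge\beta_\psi(\Delta,\nu)-Cr_p(\Delta,\varepsilon).
$$

The error and the surcharge can both be made to vanish whenever $\Delta^2\log(ep)\to0$. This covers dense, sparse and intermediate first stages at once.

Isotonic regression after fission was proposed for estimating means by Ignatiadis and Sun (2024). Permutation-invariant oracles for estimation are studied by Greenshtein and Ritov (2009) and Liang and Han (2025). Bickel and Ritov (1987) derive efficient procedures in the related errors-in-variables model with a fixed mixing distribution. Theorem 5.1 needs no limiting distribution or bound for the entries of $\nu$.

## 6. GROWING-DICTIONARY PLIV

### 6.1. *Reduction to the Gaussian experiment*

Consider the model

$$
Y=\theta D+g_0(X)+U,\qquad D=m_0(X)+n^{-1/2}\pi_n(Z,X)+V,
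$$

with errors of mean zero given $(Z,X)$. Let $b(Z,X)\in\mathbb R^p$ be a dictionary with $\mathbb E[b\mid X]=0$, and put $g=\mathbb E[b\,\pi_n]$. Let $\hat g_Y$ and $\hat g_D$ be $\sqrt n$ times the sample means of $b$ multiplied by the residualized outcome and regressor. Their Gaussian approximation is

$$
(\hat g_Y,\hat g_D)\sim N\{(\theta g,g),\Sigma\},\qquad\Sigma\succ0.
$$

Let $\Delta=\theta-\theta_0$ and $B=\operatorname{Var}(\hat g_Y-\theta_0\hat g_D)$. Choose the units of the regressor so that $\operatorname{Var}(\hat g_D)\preceq B$. Define

$$
S=B^{-1/2}(\hat g_Y-\theta_0\hat g_D),\qquad A=\operatorname{Cov}(B^{-1/2}\hat g_D,S),\qquad T=B^{-1/2}\hat g_D-AS.
$$

Then $S$ and $T$ are independent, and $\operatorname{Var}(T)+AA'\preceq I_p$. Their means are $\Delta B^{-1/2}g$ and $\nu=(I_p-\Delta A)B^{-1/2}g$. This is (2.1), with no alignment between the two equations' covariances.

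Under homoskedasticity, $A=aI_p$ and $\Omega=\omega^2I_p$. Replacing $T$ by $T/\omega$ and $\Delta$ by $\omega\Delta/(1-a\Delta)$ gives the canonical case.

### 6.2. *Transfer under a coupling condition*

The scalar test keeps its properties under a Euclidean coupling of the kind used in Section 5 of Çetin (2026), imposed here on both equations.

PROPOSITION 6.1—Transfer: *Fix $\varepsilon\in(0,1]$ and a sequence of score rules with surcharge $\varepsilon$. Let $X$ be a signal of precision $1+2\varepsilon$, independent of $S\sim N(cK_\Delta\nu,I_p)$, where $c\ge1$. Suppose that statistics $(\hat X,\hat S)$ can be coupled with $(X,S)$ so that, uniformly over a class of distributions,*

$$
\|\Omega^{-1/2}(\hat X-X)\|+\|\hat S-S\|\to_p0.
$$

*Apply the rule to $\hat X+s\Omega^{1/2}\xi$, where $s^2=(1+\varepsilon)^{-1}-(1+2\varepsilon)^{-1}$, and reject when $|\hat v'\hat S|>z_{\alpha/2}$. Uniformly over the class, the null rejection probability is $\alpha+o(1)$ and the power is at least $\mathcal P(\Delta,\nu)-o(1)$.*

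## 7. CONCLUSION

Against local alternatives, a robust test has no source of power beyond an instrument that can be extracted from it. Restricting attention to similar tests, reducing to one instrument and combining $M$ procedures together cost a fraction of the sample of order $|\Delta|+\Delta^2\log M$. Frontiers for learned scalar scores are therefore frontiers for inference.

The comparison is made in the Gaussian experiment with known covariance and one endogenous regressor. It is informative for small $|\Delta|$ and does not rank tests against distant alternatives. The general construction is a theoretical reduction, since the exponent in its running time grows like $1/\varepsilon$. The isotonic score is the version that is cheap to compute.

## APPENDIX A: PROOFS

Two published facts are used.

**(F1)** If $J$ is $L$-Lipschitz, then $\mathbb Ee^{t\{J(\xi)-\mathbb EJ(\xi)\}}\le e^{t^2L^2/2}$ for all real $t$ (Boucheron, Lugosi, and Massart, 2013, Theorem 5.5). In particular, $\operatorname{Var}J(\xi)\le L^2$.

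**(F2)** The projection of $\xi$ on the cone $\{x_1\le\dots\le x_p\}$ has expected squared norm $\sum_{i\le p}1/i$ (Amelunxen, Lotz, McCoy, and Tropp, 2014).

Also, if $0\le f\le1$ and $F(m)=\mathbb Ef(m+\xi)$, then

$$
\nabla F(m)=\mathbb E\,\xi f(m+\xi),\qquad \|\nabla F(m)\|\le(2\pi)^{-1/2}. \tag{A.1}
$$

The bound holds because $\mathbb E[(u'\xi)f]\le\mathbb E(u'\xi)_+$ for every unit vector $u$.

### A.1. *Proof of Lemma 3.1*

Fix $m$ and $s$. By (A.1), the mean of $G_f(m,s)$ has squared norm at most $(\pi/2)^2/(2\pi)=\pi/8$. The trace of its covariance is at most $(\pi/2)^2p/(5p)=\pi^2/20$. The sum is less than one.

Now let $s\sim N(\delta,I_p)$ and fix $\omega$. The vector $\zeta=(s-\delta)\cos\omega+\xi\sin\omega$ is standard normal, and $\mathbb E[\xi\mid\zeta]=\zeta\sin\omega$. The argument of $f$ equals $m+(\delta-m)\cos\omega+\zeta$. Hence

$$
\mathbb EG_f(m,s)=\int_0^{\pi/2}\nabla F\{m+(\delta-m)\cos\omega\}\sin\omega\,d\omega=\int_0^1\nabla F\{m+t(\delta-m)\}\,dt.
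$$

Take the inner product with $\delta-m$. *Q.E.D.*

### A.2. *Proof of Lemma 3.2*

Put $\gamma=\lambda/\sqrt N$ and

$$
Q(T,x)=\frac1{|\mathcal S|}\sum_{\sigma\in\mathcal S}\mathbb E_\xi\,\psi(T,K_{\sigma/j}x+\xi),\qquad d_t=\mathbb EQ(T,\nu)-\mathbb EQ(T,x_t).
$$

The quantity to be bounded is $\mathbb EQ(T,\nu)$.

*Step 1: some $d_t$ is small.* Apply Lemma 3.1 conditionally on $(T,x_t,\sigma)$. Since $\|(j/2)K\|\le1$,

$$
\mathbb E(\nu-x_t)'g_t=(j/2)d_t,\qquad\mathbb E\|g_t\|^2\le1.
$$

If $\|y_t\|\le\lambda$, the projection changes nothing. Otherwise $x_{t+1}=\lambda V_t$ and $\|y_t\|-\lambda\le\gamma\|g_t\|$, so

$$
\|\nu-x_{t+1}\|^2-\|\nu-y_t\|^2=(\|y_t\|-\lambda)(2V_t'\nu-\|y_t\|-\lambda)\le2\gamma\|g_t\|(V_t'\nu-\lambda)_+.
$$

Expanding $\|\nu-y_t\|^2$ and using Cauchy–Schwarz gives

$$
\mathbb E\|\nu-x_{t+1}\|^2\le\mathbb E\|\nu-x_t\|^2-\gamma jd_t+\gamma^2+2\gamma b. \tag{A.2}
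$$

Because $x_N$ is a nonnegative multiple of $V_{N-1}$,

$$
\|\nu\|^2-\mathbb E\|\nu-x_N\|^2=\mathbb E(2x_N'\nu-\|x_N\|^2)\le\mathbb E(V_{N-1}'\nu)_+^2\le(\lambda+b)^2\le4\lambda^2.
$$

Summing (A.2) now yields $\gamma j\sum_td_t\le5\lambda^2+2N\gamma b$. Thus some $t$ satisfies

$$
d_t\le\frac{5\lambda}{j\sqrt N}+\frac{2b}j.
$$

*Step 2: power at $x_t$ is power in a scalar experiment.* For this $t$, let $w=x_t/\lambda$, so that $\|w\|\le1$. Define a test on the real line by

$$
\tilde\psi(y)=\mathbb E\,\psi\{T,\ wy+(I_p-ww')^{1/2}\xi\},
$$

where the expectation is over $(T,w,\xi)$. For an independent $y\sim N(a,1)$, its power is $\mathbb E\psi(T,aw+\xi)$. Its size is therefore $\beta_\psi(0,\nu)\le\alpha$.

By the Neyman–Pearson lemma, its average power over $a=\sigma\lambda/j$, $\sigma\in\mathcal S$, is at most $H_{|\mathcal S|}(\lambda/j)$. By (2.2) and (A.1), replacing $\sigma x_t/j$ by $K_{\sigma/j}x_t$ changes this average by at most $2\lambda/j^2$. Hence

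$$
\mathbb EQ(T,x_t)\le H_{|\mathcal S|}(\lambda/j)+2\lambda/j^2.
$$

Add the bound on $d_t$. *Q.E.D.*

### A.3. *Proof of Lemma 3.3*

Write $F_T(m)=\mathbb E_\xi\psi(T,m+\xi)$. The calculations of A.1 give

$$
\mathbb E\|D\|^2\le1/\pi+2/5<1,\qquad\mathbb E[D\mid T,d]=\nabla F_T(K_{\sigma d}\nu).
$$

By (2.2),

$$
|\partial_\Delta\beta_\psi(\sigma d,\nu)|=\big|\mathbb E[D'(I_p-\sigma dA)^{-2}\nu\mid d]\big|\le4\,\mathbb E[\|D\|\,|V'\nu|\mid d].
$$

Integrate over $[1/(j+1),1/j]$, whose length is less than $j^{-2}$, and apply Cauchy–Schwarz. *Q.E.D.*

### A.4. *Proof of Lemma 3.4*

*Step 1: the ceiling.* Put $c_\ell=2\sqrt{\log(1/w_\ell)/\rho}$. Call $(\ell,x,u)$ admissible if $u\ge0$ and $\Pr(|V_\ell'\nu|\ge x)\ge e^{-u^2/2}$. Define

$$
\Lambda=\max\Big\{0,\ \sup_{\text{admissible}}(x-c_\ell-4u/\rho)\Big\}.
$$

Then $\Lambda\le\|\nu\|$, and $\Pr(|V_\ell'\nu|>\Lambda+c_\ell+4u/\rho)\le e^{-u^2/2}$ for all $u\ge0$. Integration gives

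$$
\mathbb E(|V_\ell'\nu|-\Lambda-c_\ell)_+^2\le32/\rho^2,
$$

which proves the second inequality in (3.1).

*Step 2: selection.* Let $P_i=2\sqrt{(\log i)/\rho}$ and $e_i=U_i'(X_2-\nu)$. Given the labels and candidates, each $e_i$ is centered normal with variance at most $1/\rho$. With $\phi$ the normal density, $Z_0=\sup_i(|e_i|-P_i)_+$ satisfies

$$
\mathbb EZ_0\le2\rho^{-1/2}\sum_i\phi(2\sqrt{\log i})\le2\rho^{-1/2}.
$$

By the definition of $\hat U$, for every $i$,

$$
\hat U'\nu\ge|U_i'\nu|-|e_i|-P_i-Z_0. \tag{A.3}
$$

Taking $i=1$ proves the first inequality in (3.1) when $\Lambda=0$.

*Step 3: waiting for a good candidate.* Fix an admissible triple. Write $X_1=\nu+\Omega^{1/2}\zeta/\sqrt{1+2\rho}$ with $\zeta$ standard normal. Lowering the precision to $1+\rho$ replaces $\zeta$ by $\zeta+\xi/L$, where $L^2=(1+\rho)/\rho$. Let

$$
q(\zeta)=\Pr(|U_i'\nu|\ge x\mid\zeta,\ \ell_i=\ell).
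$$

Then $\mathbb Eq\ge e^{-u^2/2}$, and $q(\zeta)=\mathbb E_\xi f(\zeta+\xi/L)$ for some $f$ with values in $[0,1]$.

Suppose that $q$ is not identically one. Then $J=\Phi^{-1}\circ q$ is finite, and it is $L$-Lipschitz by the Neyman–Pearson lemma. Let $\mu=\mathbb EJ$, and let $N_0$ be an independent standard normal variable. If $\mu<0$, (F1) gives

$$
e^{-u^2/2}\le\mathbb E\Phi(J)=\Pr(J+N_0\ge0)\le\exp\Big\{-\frac{\mu^2}{2(1+L^2)}\Big\}.
$$

Since $1+L^2\le4/\rho$, it follows in all cases that $\mu\ge-2u/\sqrt\rho$.

Let $i_0$ be the first index with $\ell_i=\ell$ and $|U_i'\nu|\ge x$. Given $\zeta$, it is geometric with parameter $w_\ell q$, so $\mathbb E(i_0w_\ell q)=1$. The inequality $\Phi(-y)\ge e^{-(y+2)^2}$ for $y\ge0$ gives

$$
\sqrt{\log i_0}\le\sqrt{\log(1/w_\ell)}+\frac{2u}{\sqrt\rho}+W,\qquad W=2+(\mu-J)_++\sqrt{\log_+(i_0w_\ell q)}. \tag{A.4}
$$

Here $\mathbb EW\le3+L\le C/\sqrt\rho$. If $q\equiv1$, the same bounds hold with the term $(\mu-J)_+$ omitted.

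Thus $P_{i_0}\le c_\ell+4u/\rho+2W/\sqrt\rho$. Also $\mathbb E|e_{i_0}|\le\rho^{-1/2}$, because $U_{i_0}$ is independent of $X_2$. Inequality (A.3) at $i=i_0$ yields

$$
\mathbb E(x-c_\ell-4u/\rho-\hat U'\nu)_+\le C/\rho.
$$

Taking the supremum over admissible triples proves the first inequality in (3.1).

*Step 4: truncation.* Define $\Lambda$ using only triples with $u\le u_0=2\sqrt{\log R}$. The second moment in Step 1 increases by at most $R^2e^{-u_0^2/2}=1$, so it remains below $36/\rho^2$.

By (F1) and Markov's inequality, $(\mu-J)_+\le Lu_0$ and $i_0w_\ell q\le R^2$ outside an event of probability at most $2R^{-2}$. Off that event, (A.4) gives $i_0\le R^{C_1/\rho}$, so (A.3) applies at $i_0$. On that event the shortfall is at most $2R$, which adds at most $4/R$ to the expectation. *Q.E.D.*

### A.5. *Proof of Lemma 3.5*

Put $s=\rho^{-1/2}$ and $Z=\sup_m(|u_m'(X_3-\nu)|-ms)_+$. Then $\mathbb EZ\le2s\sum_{m\ge0}\phi(m)\le2s$.

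Let $\hat m$ be the selected index and $a=\hat v'\nu$. Optimality gives, for every available $m$,

$$
a\ge|u_m'\nu|-2Z+\hat ms-3ms.
$$

Taking $m=0$ proves the first claim and shows that $\hat ms\le a+2Z$. Taking $m=\hat m+l$ and using $\|A\|\le1$ then gives

$$
|\hat v'A^l\nu|\le3(a+2Z)+3ls,\qquad l\ge1.
$$

This also holds when $(A')^l\hat v=0$. For $|\Delta|\le1/8$, the Neumann series yields

$$
\hat v'(I_p-\Delta A)^{-1}\nu\ge a-\sum_{l\ge1}|\Delta|^l\{3(a+2Z)+3ls\}\ge a-4|\Delta|(a+2Z)-s.
$$

The second claim follows. *Q.E.D.*

### A.6. *Proof of Theorem 4.1*

Part (i) follows from Lemmas 3.4 and 3.5.

For (ii), write $r=r_k$. We may assume $r\le c_0$ for a small constant $c_0=c_0(\alpha)\le1/8$, since otherwise the claims hold by enlarging $C$.

*Right-hand inequalities.* By part (i) and Lemma 3.5,

$$
\mathbb E\{(1-4|\Delta|)\Lambda-\hat v'(I_p-\Delta A)^{-1}\nu\}_+\le C/\varepsilon.
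$$

Hence $\mathcal P^+$ and $\mathcal P$ are at least $H_i\{(1-4|\Delta|)|\Delta|\Lambda\}-C|\Delta|/\varepsilon$, for $i=1$ and $i=2$ respectively. Since $aH_i'(a)$ is bounded on $[0,\infty)$, removing the factor $1-4|\Delta|$ costs at most $C|\Delta|$.

*Left-hand inequalities.* Let $j=\lfloor1/|\Delta|\rfloor$. Then $j\ge1/(2c_0\varepsilon)$. For small $c_0$ this gives $\rho j^2\ge8$ and $N\ge\rho j^2/8$.

If $|\Delta|\Lambda\ge z_{\alpha/2}+\sqrt{2\log j}$, then $H_i(|\Delta|\Lambda)\ge1-1/j\ge1-2r$, and there is nothing to prove. Assume the opposite, and set

$$
b=6/\rho+2\sqrt{6\log(kj)/\rho},\qquad\lambda=\lceil\Lambda+b\rceil.
$$

Then $b/j\le Cr$ and $\lambda/j\le C\sqrt{\log j}$. In particular $\lambda\le j^2$ when $c_0$ is small, so the ascent directions with radius $\lambda$ are among the candidates.

By (3.1) and (4.1), every candidate $V$ attached to $(k,j)$ satisfies $\mathbb E(|V'\nu|-\Lambda)_+^2\le b^2$. Lemmas 3.2 and 3.3 therefore give

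$$
\frac1{|\mathcal S|}\sum_{\sigma\in\mathcal S}\beta_{\psi_k}(\sigma|\Delta|,\nu)\le H_{|\mathcal S|}(\lambda/j)+\frac{2\lambda}{j^2}+\frac{5\lambda}{j\sqrt N}+\frac{2b}j+\frac{4(\Lambda+b)}{j^2}.
$$

Each of the last four terms is at most $Cr$. Moreover,

$$
\lambda/j-|\Delta|\Lambda\le\Lambda/j^2+2b/j\le Cr.
$$

Taking $\mathcal S=\{-1,1\}$ proves (4.2), and taking $\mathcal S=\{\operatorname{sgn}\Delta\}$ proves (4.3).

For (iii), keep only the candidates with $k,j\le R$, renormalize the weights, and use the truncated search of Lemma 3.4. The weights are at least $R^{-8}$, and the preceding argument is unchanged. Each candidate needs at most $5pR^2$ test evaluations. Stabilization need only examine $m\le\sqrt\rho\,\|X_3\|$, a bound whose mean is at most $R+\sqrt p$. *Q.E.D.*

### A.7. *Proof of Theorem 4.2*

Part (i) follows from (1.1), since the constant test $\psi\equiv\alpha$ shows that $\Gamma\ge0$.

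For (ii), first consider $\nu=\lambda e_I$, where $e_i$ is the $i$th coordinate vector and $I$ is uniform on $\{1,\dots,p\}$. After rescaling, a score rule observes $X\sim N(\lambda_+e_I,I_p)$ with $\lambda_+=\lambda\sqrt{1+\varepsilon}$. Let $\tau=\sqrt{2\log p}$ and fix $x,\delta>0$.

On $\{X_i\le\tau-x\}$, the likelihood ratio of $N(\lambda_+e_i,I_p)$ to $N(0,I_p)$ is at most $pe^{-\lambda_+x}$. A unit vector has at most $\delta^{-2}$ entries larger than $\delta$ in absolute value. Hence every rule satisfies

$$
\Pr(|\hat v_I|>\delta)\le\Phi(\lambda_+-\tau+x)+\delta^{-2}e^{-\lambda_+x}. \tag{A.5}
$$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $|\Delta|\log M$ is bounded.* Then $\varepsilon=o(|\Delta|)$. For $a>0$, write $g(t)=h_t(a^2)$, so that

$$
g'(\alpha)=e^{-a^2/2}\cosh(az_{\alpha/2}).
$$

Since $z_{\alpha/2}>1$, we can fix $a$ with $g'(\alpha)>1$. Let $\lambda=a/|\Delta|$ and $\mu_0=\Phi^{-1}(3/4)$. Choose $p$ so that $\tau=\lambda-\mu_0+o(1)$.

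Here $\lambda_+=\lambda+o(1)$. Apply (A.5), and then let $x,\delta\downarrow0$. Averaged over $I$, every scalar AR test has power at most

$$
\tfrac34g(\alpha)+\tfrac14\alpha+o(1). \tag{A.6}
$$

Let $E$ be the event that exactly one coordinate of $T$ exceeds $\tau$ and that this coordinate is at most $\tau+2\mu_0$. Then $\Pr_\nu(E)\le1/2$ for every $\nu\in\mathbb R^p$. To see this, put $q_i=\Pr_\nu(T_i>\tau)$.

- If all $q_i\le1/2$, the number of exceedances is odd with probability $\{1-\prod_i(1-2q_i)\}/2\le1/2$.
- If some $q_i>1/2$, condition on the other coordinates. Then $E$ is impossible, or requires $T_i\le\tau$, or requires $T_i\in(\tau,\tau+2\mu_0]$. Each of these has probability at most $1/2$.

Let $\psi$ apply a two-sided normal test to $S_{\hat\imath}$, where $\hat\imath=\arg\max_iT_i$. It uses level $\alpha(1+\gamma)$ on $E$ and level $\alpha(1-\gamma)$ off $E$. By the bound on $\Pr_\nu(E)$, it has level $\alpha$.

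At $\nu=\lambda e_i$, no other coordinate exceeds $\tau$ with probability tending to one. The coordinate $T_i$ lies in, above or below $(\tau,\tau+2\mu_0]$ with limiting probabilities $1/2$, $1/4$ and $1/4$. The power of $\psi$ at $\pm\Delta$ is therefore at least

$$
\tfrac12g\{\alpha(1+\gamma)\}+\tfrac14g\{\alpha(1-\gamma)\}+\tfrac14\alpha(1-\gamma)-o(1).
$$

At $\gamma=0$ the leading term equals that in (A.6), and its derivative is $\alpha\{g'(\alpha)-1\}/4>0$. A small fixed $\gamma$ gives a positive gap that depends only on $\alpha$.

*Case 2: $|\Delta|\log M\to\infty$.* Let $\lambda=1/|\Delta|$, so that $(\log M)/\lambda\to\infty$ and $\varepsilon\lambda^2=o(\log M)$. Put

$$
y=\min\{\lambda,(\log M)/(4\lambda)\}\to\infty,\qquad m=\lceil e^{(\lambda-y)^2/2}\rceil,\qquad p=Mm.
$$

Divide the coordinates into $M$ blocks of size $m$. Let $\psi_k$ select the largest coordinate of $T$ in block $k$ and apply the level-$\alpha$ two-sided test to that coordinate of $S$.

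Suppose $I$ lies in block $k$. The probability that another coordinate of this block exceeds $\lambda-y/2$ is at most $e^{-y^2/8}$, and so is the probability that $T_I$ falls below $\lambda-y/2$. The power of $\psi_k$ thus tends to $h_\alpha(1)>\alpha$.

On the other hand, eventually

$$
\tau^2\ge\lambda^2-2\lambda y+2\log M\ge\lambda_+^2+\log M.
$$

Since $(\log M)/\lambda_+\to\infty$, it follows that $\tau-\lambda_+\to\infty$. By (A.5), the average power of scalar AR tests tends to $\alpha$, uniformly over score rules. *Q.E.D.*

### A.8. *Proofs of Corollaries 4.3, 4.4, and 4.6*

Corollary 4.3 follows from (1.1). Corollary 4.4 follows by applying (4.2) to a list consisting of one test.

For Corollary 4.6(i), extract a score from the $n$th test. For every fixed $\Delta\in(0,1/8]$, (4.3) gives

$$
\liminf_n\Phi\Big\{\Delta\inf_{\mathcal G_n}\Lambda_n-z_\alpha\Big\}\ge1-Cr_1(\Delta,\varepsilon).
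$$

If $\inf_{\mathcal G_n}\Lambda_n$ were bounded along a subsequence, letting $\Delta\downarrow0$ would give $\alpha\ge1$. So it diverges, and Theorem 4.1(i) proves the claim. Theorem 4.1(iii) gives the running time. Part (ii) of the corollary follows from Lemma 3.5. *Q.E.D.*

### A.9. *Proof of Theorem 5.1*

Consider the two-sided claim and put $H(a)=H_2(|\Delta|a)$. For the one-sided claim, use $H_1$ and (4.3) instead.

Extract a score $v(X_1)$ from $\psi$ with surcharge $\varepsilon/2$. By Theorem 4.1(i) and (4.2),

$$
\mathbb E_\nu H(v'\nu)\ge\bar\beta_\psi(\Delta,\nu)-Cr_1\qquad\text{for all }\nu.
$$

The right side is unchanged when $\nu$ is permuted. Hence

$$
\frac1{p!}\sum_P\mathbb E_{P\nu}H(v'P\nu)\ge\bar\beta_\psi(\Delta,\nu)-Cr_1. \tag{A.7}
$$

Next we use a transposition argument, as in Hollander, Proschan, and Sethuraman (1977). Given $X_1=x$ and $v$, the integrand in (A.7) is proportional to

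$$
\sum_PH(v'P\nu)\,e^{(1+\varepsilon/2)x'P\nu}.
$$

Suppose $x_i>x_l$ and $v_i<v_l$. Pair each $\mu=P\nu$ with the vector $\tilde\mu$ obtained by exchanging entries $i$ and $l$, naming them so that $\mu_i\ge\mu_l$. Then $\mu$ has the larger exponential weight, while $v'\mu\le v'\tilde\mu$. Exchanging $v_i$ and $v_l$ exchanges these two inner products. Since $H$ is nondecreasing, the sum does not fall. Sorting $v$ into the order of $x$ therefore does not lower the left side of (A.7).

Let $\mathcal C$ be the set of unit vectors ordered like $X_1$. The law of $\max_{u\in\mathcal C}u'\nu$ under $\nu$ is unchanged when $\nu$ is permuted. It follows that

$$
\mathbb E_\nu H\Big(\max_{u\in\mathcal C}u'\nu\Big)\ge\bar\beta_\psi(\Delta,\nu)-Cr_1.
$$

The isotonic score $\hat v$ maximizes $u'X_2$ over $\mathcal C$. With $e=X_2-\nu$,

$$
\hat v'\nu\ge\max_{\mathcal C}u'\nu-\max_{\mathcal C}u'e-\max_{\mathcal C}u'(-e).
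$$

The last two maxima are the norms of the projections of $\pm e$ on the cone generated by $\mathcal C$. Since $e$ is independent of $X_1$, (F2) bounds the mean of each by $\sqrt{2\log(ep)/\varepsilon}$. The function $H$ is $|\Delta|$-Lipschitz, so

$$
\mathcal P(\Delta,\nu)\ge\mathbb EH(\hat v'\nu)\ge\bar\beta_\psi(\Delta,\nu)-Cr_p.
$$

*Q.E.D.*

### A.10. *Proof of Proposition 6.1*

Condition on $(\hat X,\hat S,X,S)$. The laws of $\hat X+s\Omega^{1/2}\xi$ and $X+s\Omega^{1/2}\xi$ differ in total variation by at most $\min\{1,\|\Omega^{-1/2}(\hat X-X)\|/s\}$. Replacing $\hat X$ by $X$ therefore changes the rejection probability by $o(1)$.

After this replacement, $\hat v$ is computed from a signal of precision $1+\varepsilon$ and is independent of $S$. We have $|\hat v'(\hat S-S)|\le\|\hat S-S\|\to_p0$, and $\hat v'S$ has density at most $(2\pi)^{-1/2}$. Replacing $\hat S$ by $S$ thus costs another $o(1)$.

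The resulting rejection probability is $\mathbb Eh_\alpha\{c^2(\hat v'K_\Delta\nu)^2\}$. It equals $\alpha$ at $\Delta=0$ and is at least $\mathcal P(\Delta,\nu)$ otherwise. All bounds are uniform over the class. *Q.E.D.*
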